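# BOUNDARY CORRECTED LINEAR DENSITY ESTIMATORS THAT SIMPLIFY AS THE BANDWIDTH GROWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the real line, enlarging the bandwidth of a normal kernel estimate never adds a sign change to a derivative and never increases the integrated square of a derivative. We determine which of these properties, required from bandwidth zero onward, a linear density estimator on an interval can keep while correcting boundary bias. Over densities with a bounded second derivative, mean squared error of order $n^{-4/5}$ is attainable up to the endpoints if and only if, for some $k\ge2$, the properties concern only the sign changes of derivatives $k-1$ and $k$ and the integrated square of derivative $k$. Otherwise the best order is $n^{-2/3}$. For $k=2$ we give an explicit estimator with the asymptotic mean integrated squared error of the normal local linear estimator. Its numbers of modes and inflection points are monotone in the bandwidth for every sample, every binning and every regression design with at least two distinct points.

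*Key words and phrases.* Bandwidth, boundary effects, data binning, local linear estimation, number of modes, scale space.

## 1. Introduction

A larger bandwidth is expected to give a simpler curve. For the normal kernel on the real line this is a theorem: Silverman (1981) showed that the number of sign changes of each derivative of the estimate is nonincreasing in the bandwidth. Critical bandwidth tests and the scale space methods of Chaudhuri and Marron (1999, 2000) rest on this fact. By Parseval's identity the integrated squared derivatives decrease as well.

Boundary correction disturbs both properties. Write $\theta_{\gamma,\nu}=\int f^{(\gamma)}f^{(\nu)}$. In her study of plug-in bandwidths for local linear density estimators, Cheng (1997) observed that the leading smoothing bias in the estimation of $\theta_{2,2}$ is governed by $\theta_{2,4}$. This quantity is negative on the line but can be positive when there is a boundary, so smoothing can make a curve rougher. Chaudhuri and Marron (2000) noted that local linear regression need not have Silverman's property, and we show that a boundary alone is enough to destroy it. The reflecting heat kernel of Botev, Grotowski and Kroese (2010) has a monotone number of modes, but its boundary bias is of first order. Local polynomial estimators have an extensive optimality theory at boundaries [Cheng, Fan and Marron (1997), Bertin and Klutchnikoff (2026)], which does not address shape.

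This article asks how much of the theory on the line can be recovered by a linear estimator on $[0,1]$. Let $Z$ be the set of derivative orders whose sign changes must not multiply. Let $J$ be the set of positive orders whose integrated squares must not grow. The requirements start at bandwidth zero, so they also compare the expected estimate with the true density. We prove that full boundary correction, over densities with a bounded second derivative, is possible exactly when

$$Z\subset\{k-1,k\}\quad\text{and}\quad J\subset\{k\}\qquad\text{for some }k\ge2 .$$

For every other pair the best uniform rate is that of an estimator with first order boundary bias. We also find the best rate for every pair in each $L^p$ norm, $2\le p\le\infty$, apart from a possible factor $(\log n)^{1/5}$ at $p=4$.

If modes are to be controlled, the most that can be asked for is therefore control of modes, inflection points and $\theta_{2,2}$. We construct an estimator that has all three properties. It moves each value of a reflected kernel estimate to the centre of mass of its kernel, and continues the resulting curve along its tangents. The statements about modes and inflection points also hold for binned data and for regression designs with at least two distinct points. For regular designs, its leading interior bias and variance are those of the normal local linear estimator.

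Recentring is due to Müller and Song (1993) and Mammen and Marron (1997), and Hall and Park (2002) used related translations at boundaries. Our method of counting sign changes goes back to Sturm; see Matano (1982). Restrictions on linear operators that preserve all orders of convexity were studied by Berens and DeVore (1980). To our knowledge, the classification and the monotonicity properties of the boundary corrected estimator are new.

Section 2 describes the estimator and Section 3 gives the classification. Section 4 compares constants at the boundary. All proofs are in Section 5.

## 2. A recentred estimator

Let $\phi$ be the standard normal density, $\phi_h(u)=h^{-1}\phi(u/h)$ and $R(g)=\int_0^1g^2$.

Write $g\preceq g_0$ if, whenever $g$ takes nonzero values of alternating signs at points $x_0<\dots<x_r$, $r\ge0$, the function $g_0$ takes the same signs at some points $y_0<\dots<y_r$. Values at jumps are ignored, and the same notation is used for finite sequences. The relation is transitive and is preserved under pointwise limits of $g$. It implies that $g$ has no more sign changes than $g_0$, and that $g\ge0$ if $g_0\ge0$. Thus $g'\preceq g_0'$ implies that $g$ has no more modes than $g_0$, and $g''\preceq g_0''$ implies that it has no more inflection points.

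**PROPOSITION 1.** *Consider the unbinned local linear density estimator on $[0,1]$ with weight function $\phi$. For every sufficiently small $h$ there is a smooth density with $f'<0$ whose expected estimate has an interior mode. There is also a sample whose estimate has an interior mode at bandwidth $h$ and is strictly decreasing at a smaller bandwidth.*

We describe the data by a finite positive design measure $\lambda$ and a finite signed measure $\eta$ on $[0,1]$. There are three settings of interest.

(a) For a sample $X_1,\dots,X_n$ from a density $f$, let $\lambda$ be Lebesgue measure and $\eta=n^{-1}\sum\delta_{X_i}$.

(b) If the sample is reduced to counts $c_i$ in equal bins of width $b$ with centres $x_i$, as in Cheng (1997), let $\lambda=b\sum\delta_{x_i}$ and $\eta=n^{-1}\sum c_i\delta_{x_i}$.

(c) For uncorrelated responses $Y_i$ with means $f(x_i)$ and variance $\sigma^2$ at fixed points $x_i$, let $\lambda=n^{-1}\sum\delta_{x_i}$ and $\eta=n^{-1}\sum Y_i\delta_{x_i}$.

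The reflected normal kernel is

$$N_h(t,y)=\sum_{j\in\mathbb Z}\{\phi_h(t-y+2j)+\phi_h(t+y+2j)\}.$$

Suppressing $h$, put

$$v(t)=\int N_h(t,y)\,\lambda(dy),\qquad \mu(t)=\frac{\int yN_h(t,y)\,\lambda(dy)}{v(t)},\qquad m(t)=\frac{\int N_h(t,y)\,\eta(dy)}{v(t)}.$$

We shall see that

$$\mu'>0\text{ on }(0,1),\qquad \mu''(0)>0>\mu''(1).\tag{1}$$

The estimate is the curve $t\mapsto(\mu(t),m(t))$, continued along its end tangents:

$$\hat f_h(x)=\begin{cases}m(0)+\{x-\mu(0)\}\,m''(0)/\mu''(0),&0\le x\le\mu(0),\\ m(\mu^{-1}(x)),&\mu(0)\le x\le\mu(1),\\ m(1)+\{x-\mu(1)\}\,m''(1)/\mu''(1),&\mu(1)\le x\le1.\end{cases}\tag{2}$$

**THEOREM 1.** *Suppose that the support of $\lambda$ contains at least two points. Then (1) holds for every $h>0$. The estimate (2) is continuously differentiable, is linear in $\eta$, and equals $f$ if $\eta=f\lambda$ with $f$ a polynomial of degree at most one. For every $\eta$ and $0<h<h'$,*

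$$\hat f_{h'}'\preceq\hat f_h',\qquad \hat f_{h'}''\preceq\hat f_h''.\tag{3}$$

*If $\lambda$ is Lebesgue measure, then also*

$$R(\hat f_{h'}'')\le R(\hat f_h'').\tag{4}$$

*If $\eta=f\lambda$ with $f\in C^\infty[0,1]$, these conclusions extend to $h=0$ with $\hat f_0=f$.*

For the asymptotic behaviour we need a regular design.

**CONDITION 1.** As $n\to\infty$, $h\to0$. There is a positive continuous function $\omega$ on $[0,1]$ such that $\lambda(I)-\int_I\omega=o(h)$, uniformly over intervals $I\subset[0,1]$ of length at most $h$.

The requirement on $\lambda$ holds with $\omega=1$ in setting (a), and in setting (b) if $b/h\to0$.

Let $\nu(s)=\int|s+u|\phi(u)\,du$ for $s\ge0$, and $c_0=\nu(0)=\nu''(0)=\sqrt{2/\pi}$. For $u\ge0$ define

$$K_c(u)=\begin{cases}2\phi(u)\{1+(1-c/c_0)(1-u^2)\},&0\le c\le c_0,\\ \phi(u-s)+\phi(u+s),&c=\nu(s)\ge c_0,\end{cases}$$

and set

$$B(c)=\int_0^\infty(u-c)^2K_c(u)\,du,\qquad V(c)=\int_0^\infty K_c(u)^2\,du .$$

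Both functions extend continuously to $[0,\infty]$, with $B(\infty)=1$ and $V(\infty)=1/(2\sqrt\pi)$.

**THEOREM 2.** *Suppose that Condition 1 holds and $f\in C^2[0,1]$. Let $\gamma=f$ in settings (a) and (b), with $b/h\to0$ in (b), and let $\gamma=\sigma^2/\omega$ in setting (c). Then, uniformly in $x\in[0,1]$ and with $c=\min(x,1-x)/h$,*

$$E\hat f_h(x)-f(x)=\frac{h^2}{2}B(c)f''(x)+o(h^2),\qquad \operatorname{Var}\hat f_h(x)=\frac{\gamma(x)V(c)+o(1)}{nh}.$$

**REMARK 1.** In settings (a) and (b) the leading terms of the mean integrated squared error are $h^4\theta_{2,2}/4+1/(2\sqrt\pi\,nh)$. When $\theta_{2,2}>0$, the asymptotically optimal bandwidth is therefore the one that Cheng's plug-in rule targets for the normal weight function.

**REMARK 2.** By (3), the bandwidths at which the estimate has at most $j$ modes form a half-line, if there are any. The same holds for the bandwidths at which it is increasing, or convex. Critical bandwidths can thus be found by bisection. In regression, critical bandwidths based on local linear fits were used by Bowman, Jones and Gijbels (1998).

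## 3. The limits of boundary correction

A linear estimator has the form $\hat f(x)=n^{-1}\sum L(x,X_i)$, where $L$ is bounded and measurable on $[0,1]^2$ and may depend on $n$. No locality or scaling structure is assumed. Write $T\eta(x)=\int L(x,y)\eta(dy)$, so that $E\hat f=Tf$.

Fix $Z\subset\{0,1,2,\dots\}$ and $J\subset\{1,2,\dots\}$. A family $(T_h)_{h>0}$ *simplifies* $(Z,J)$ if, for every finite signed measure $\eta$ and all $h<h'$,

$$(T_{h'}\eta)^{(k)}\preceq(T_h\eta)^{(k)}\quad(k\in Z),\qquad R\big((T_{h'}\eta)^{(k)}\big)\le R\big((T_h\eta)^{(k)}\big)\quad(k\in J).$$

The value $h=0$ is included, with $T_0\eta=f$, whenever $\eta$ has a density $f\in C^\infty[0,1]$. Without this anchor, a family that does not depend on $h$ would qualify.

The lower bounds need much less. A single estimator *respects* $(Z,J)$ if the following hold for every probability density $f\in C^\infty[0,1]$.

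(i) For $k\in Z$, $f^{(k)}\ge0$ implies $(Tf)^{(k)}\ge0$, and $f^{(k)}\le0$ implies $(Tf)^{(k)}\le0$.

(ii) For $k\in J$, $R((Tf)^{(k)})\le R(f^{(k)})$.

Here derivatives of $Tf$ are distributions on $(0,1)$. Every member of a simplifying family respects $(Z,J)$.

Say that $(Z,J)$ *fits at* $k$ if $Z\subset\{k-1,k\}$ and $J\subset\{k\}$. The pair is of type I if it fits at some $k\ge2$, of type II if it fits at $k=1$ but at no larger $k$, and of type III if it fits at no $k\ge1$.

For $M>0$ let $\mathcal F$ be the class of densities in $C^2[0,1]$ with $|f''|\le M$. Define

$$\mathcal R_p(\hat f)=\sup_{f\in\mathcal F}\Big\|\big\{E(\hat f-f)^2\big\}^{1/2}\Big\|_p .$$

Thus $\mathcal R_2^2$ is the maximal mean integrated squared error. The quantity $\mathcal R_\infty^2$ is the largest mean squared error over the interval, including the boundary regions.

**THEOREM 3.** *Fix $M>0$, $2\le p\le\infty$ and $(Z,J)$. Put*

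$$r_n=\begin{cases}n^{-2/5}&\text{for type I},\\ n^{-2/5}+n^{-(p+1)/(3p)}&\text{for type II},\\ n^{-2/5}+n^{-p/(3p-2)}&\text{for type III},\end{cases}$$

*where both terms that involve $p$ equal $n^{-1/3}$ at $p=\infty$. There are constants $c,C>0$ such that the following hold for all large $n$.*

(a) *Every linear estimator that respects $(Z,J)$ has $\mathcal R_p\ge cr_n$.*

(b) *There is a family, independent of $n$, that simplifies $(Z,J)$ and has $\mathcal R_p\le Cr_n$ at a suitable bandwidth $h_n$. The one exception is type III with $p=4$, where the bound obtained is $Cr_n(\log n)^{1/5}$.*

**REMARK 3.** The only maximal pair of type I with $1\in Z$ is $(\{1,2\},\{2\})$, and in setting (a) the estimator (2) simplifies it. Adding any further order to $Z$ or $J$ raises the best uniform mean squared error from order $n^{-4/5}$ to order $n^{-2/3}$. This includes nonnegativity, which is the requirement $0\in Z$. Indeed (2) can be negative on its two tangent pieces. The theorem makes no claim about nonlinear estimators.

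**REMARK 4.** The rate changes at $p=5$ for type II and at $p=4$ for type III. Bertin and Klutchnikoff (2011) found the threshold $p=4$ for the beta kernel estimator of Chen (1999); see Ouimet (2026) for a related study of gamma kernels. The proof of the type III bound applies to every nonnegative kernel for which $T$ maps linear functions to linear functions. The loss for $p>4$ is therefore common to all such estimators.

**REMARK 5.** Rice and Rosenblatt (1983) showed that smoothing splines suffer from boundary bias however smooth the target is. The proof of Theorem 3 gives a barrier of this kind for every linear estimator that respects $(\varnothing,\{k\})$. Its largest mean squared error is at least $cn^{-2k/(2k+1)}$ at one of the two densities $1$ and $(k+1)x^k$.

The same argument applies to the pilot estimator in a plug-in rule.

**PROPOSITION 2.** *Let $\hat g_a$, $a>0$, be linear estimators of $f''$ such that $R(E\hat g_a)\le\theta_{2,2}$ for every density $f\in C^\infty[0,1]$. Suppose that $\int|E\hat g_a-f''|=O(a^2)$ at $f(x)=3x^2$. Then, for some $c>0$ and all small $a$, the integrated variance of $\hat g_a$ at the uniform density is at least $c/(na^6)$.*

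The unbinned local cubic pilot meets the bias requirement and has integrated variance of order $1/(na^5)$. Every linear pilot with these two orders must therefore, for small $a$, make some smooth density rougher. The positive smoothing bias met by Cheng (1997) cannot be removed by a different boundary correction of the same accuracy.

## 4. A numerical comparison

Suppose that $f(0)f''(0)\ne0$. An estimator with bias constant $B$ and variance constant $V$ at $x=0$ has smallest asymptotic mean squared error proportional to $(|B|V^2)^{2/5}$. For (2) we have $K_0(u)=2(2-u^2)\phi(u)$, so that $B(0)=-1$ and $V(0)=11/(4\sqrt\pi)$. Table 1 compares these with the constants of two local linear estimators. The triangular weight is the optimal one at an endpoint [Cheng, Fan and Marron (1997)]. All entries are rounded values of explicit integrals.

TABLE 1. *Constants at the endpoint*

| Estimator | $B$ | $V$ | $\lvert B\rvert V^2$ |
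|---|---|---|---|
| Recentred estimator (2) | $-1$ | 1.552 | 2.407 |
| Local linear, normal weight | $-0.752$ | 1.786 | 2.398 |
| Local linear, triangular weight | $-0.1$ | 4.8 | 2.304 |

With each estimator at its best bandwidth for the endpoint, the asymptotic mean squared error of (2) exceeds that of the normal local linear estimator by less than $0.2\%$. It exceeds that of the triangular one by less than $2\%$.

## 5. Proofs

Unspecified positive constants are denoted by $c$ and $C$, except that $c$ retains its meaning from Theorem 2 in the proof of that theorem.

**PROOF OF PROPOSITION 1.** Let $p_x(y)$ be the density on $[0,1]$ proportional to $\phi_h(y-x)$. Let $\xi$, $s^2$ and $\kappa$ be its mean, variance and third central moment. The local linear kernel is

$$L(x,y)=p_x(y)\{1+(x-\xi)(y-\xi)/s^2\}.$$

We have $h^2\partial_xp_x=(y-\xi)p_x$, $h^2\partial_x\xi=s^2$ and $h^2\partial_xs^2=\kappa$. Hence

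$$\partial_xL=\frac{p_x(y)}{s^2}\Big[y-\xi+\frac{x-\xi}{h^2}\Big\{(y-\xi)^2-s^2-\frac{\kappa(y-\xi)}{s^2}\Big\}\Big].\tag{5}$$

Uniformly in $x$ and $h\le1$, we have $s\asymp h$, $\xi-x=O(h)$ and $\kappa=O(h^3)$. At $x=0$, $\xi\asymp h$. For small $h$ it follows that

$$\partial_xL(0,1)<0,\qquad L(0,1)<0<L(1,1).$$

Fix such an $h$, and let $f_0$ be the density proportional to $e^{Ay}$. For large $A$ it is concentrated near 1, so $(T_hf_0)'(0)<0$ and $T_hf_0(0)<T_hf_0(1)$. For small $\varepsilon>0$, the function $f=1+\varepsilon(1-f_0)$ is a density with $f'<0$. Since $T_h1=1$, it satisfies $(T_hf)'(0)>0$ and $T_hf(0)>T_hf(1)$. So $T_hf$ has an interior mode.

At a bandwidth $a\le1$, (5) gives $|\partial_xL|\le Ca^{-2}e^{-|y-x|/a}$. Linear functions are reproduced, so Taylor's theorem gives $(T_af)'=f'+O(a)$ uniformly. Thus $(T_af)'<0$ on $[0,1]$ for some $a<h$. All these strict inequalities persist when $f$ is replaced by an empirical measure that is weakly close enough to it. ∎

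The next lemma is a form of Sturm's principle. We prove it because our equations have singular or degenerate coefficients.

**LEMMA 1.** *Let $w$ be continuous on $[\tau_0,\tau_1]\times[0,1]$ and differentiable in $\tau$ for $\tau>\tau_0$. Suppose that $w\,\partial_\tau w\le Cw^2$ at every $(\tau,t)$ such that $\tau>\tau_0$ and $t$ is a local maximum point of $|w(\tau,\cdot)|$ on $[0,1]$. Then $w(\tau_1,\cdot)\preceq w(\tau_0,\cdot)$.*

*Proof.* After multiplying $w$ by $e^{-(C+1)\tau}$, we may assume that $w\,\partial_\tau w\le-w^2$ at those points. Let $G$ be a component of $\{w\ne0\}$. It is relatively open and path connected, and the maximum of $|w|$ on its closure is attained in $G$. If this happened at a time $\tau>\tau_0$, we would have $w\,\partial_\tau w\ge0$ there, a contradiction. So $G$ meets the side $\tau=\tau_0$.

Suppose that $w(\tau_1,\cdot)$ alternates in sign at $t_0<\dots<t_r$. Join $(\tau_1,t_i)$ to a point $(\tau_0,s_i)$ by a path on which $w$ keeps its sign. Consecutive paths are disjoint. Two paths in a rectangle whose endpoints interlace on its boundary must meet. Hence $s_i<s_{i+1}$ for each $i$. ∎

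In particular the lemma applies to a smooth $w$ that vanishes at $t=0,1$ and satisfies

$$\partial_\tau w=w''+Aw'+A'w\quad\text{on }(0,1),\qquad A'\text{ bounded above}.\tag{6}$$

Here and below, primes denote derivatives in the space variable.

**PROOF OF THEOREM 1.** Put $\tau=h^2/2$. Call $(v,\mu,m)$ a *flow* on $[\tau_0,\tau_1]$ if the three functions are smooth in $(\tau,t)$, are even and 2-periodic in $t$, $v>0$, and each of $v$, $v\mu$ and $vm$ solves $\partial_\tau u=u''$. The functions of Section 2 form a flow whenever $\tau_0>0$.

*Step 1: propagation of (1).* In any flow, $\mu$ and $m$ solve $\partial_\tau u=u''+A_1u'$ with $A_1=2v'/v$. So $\mu'$ and $m'$ vanish at $t=0,1$ and satisfy (6) with the smooth coefficient $A_1$.

Suppose that at time $\tau_0$ the function $\mu'$ is nonnegative on $[0,1]$ and not identically zero. It remains nonnegative by Lemma 1. By the strong maximum principle and Hopf's boundary lemma [Protter and Weinberger (1967), Chapter 3], a nonnegative solution with nonzero initial value is positive in $(0,1)$ at later times, and has a positive inward derivative at each endpoint where it vanishes. Thus (1) holds for $\tau>\tau_0$.

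*Step 2: sign changes.* Suppose that a flow satisfies (1) throughout $[\tau_0,\tau_1]$. Put $\rho=\mu'$ and $\beta=m'/\rho$. Both $m'$ and $\rho$ are odd about 0 and about 1, and the zeros of $\rho$ there are simple. So $\beta$ is smooth, and $\beta'=0$ at $t=0,1$.

The function (2) is then continuously differentiable. At $x=\mu(t)$, $0<t<1$, its first derivative is $\beta(t)$ and its second derivative is $\beta'(t)/\rho(t)$. On the tangent pieces its first derivative is $\beta(0)$ or $\beta(1)$, and its second derivative is zero. It is therefore enough for (3) to apply Lemma 1 to $m'$ and to $\beta'$. Step 1 shows that it applies to $m'$.

Since $\rho$ and $\beta\rho$ solve the same equation,

$$\partial_\tau\beta=\beta''+A_2\beta',\qquad A_2=A_1+2\rho'/\rho .$$

Near $t=0$ we have $\rho=t\,e(\tau,t)$ with $e$ smooth and positive. So $A_2'=-2/t^2+O(1)$ there. Similarly $A_2'=-2/(1-t)^2+O(1)$ near $t=1$. Hence $A_2'$ is bounded above, and $\beta'$ satisfies (6) with $A=A_2$. This proves (3) for the flow.

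*Step 3: roughness.* Suppose in addition that $v\equiv1$ and $\rho''\le0$ on $[0,1]$. The function $g=\beta'/\rho$ is smooth, and the integrated squared second derivative of (2) is $\Theta=\int_0^1g^2\rho\,dt$. By Step 2,

$$\partial_\tau\rho=\rho'',\qquad \partial_\tau(g\rho)=(\rho g'+3\rho'g)'.$$

Integration by parts gives

$$\frac{d\Theta}{d\tau}=\int_0^1\{2g(\rho g'+3\rho'g)'-g^2\rho''\}\,dt=-2\int_0^1\rho\,(g')^2+2\int_0^1\rho''g^2+3\big[\rho'g^2\big]_0^1 .$$

Each term is nonpositive, the last by (1). This proves (4) for the flow.

*Step 4: Lebesgue design.* Here $v\equiv1$, and $\mu$ solves the heat equation started from the even periodic extension of the identity. Hence $\rho$ solves the heat equation on $(0,1)$ with initial value 1 and zero boundary values. It is thus the probability that a Brownian motion has not yet left $(0,1)$, and is positive and nonincreasing in $\tau$. So $\rho''=\partial_\tau\rho\le0$, and (1) holds for all $\tau>0$ by Step 1.

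Denote this particular $\mu$, at time $\varepsilon$, by $\iota_\varepsilon$. It takes values in $[0,1]$ and tends to the identity uniformly on $[0,1]$ as $\varepsilon\to0$.

*Step 5: general designs and bandwidth zero.* Let $v_\varepsilon$ be the function $v$ for the design $\lambda$ at time $\varepsilon$. For $f\in C^\infty[0,1]$, start a flow at $\tau=0$ from the smooth functions

$$(v_\varepsilon,\ \iota_\varepsilon,\ f\circ\iota_\varepsilon).$$

It satisfies (1) for all $\tau\ge0$, by Steps 4 and 1. As $\varepsilon\to0$, the initial values of $v$, $v\mu$ and $vm$ converge weakly on $[0,1]$ to $\lambda$, $y\lambda$ and $f\lambda$. So at each $\tau>0$ the flow converges, with all space derivatives, to that of Section 2 with $\eta=f\lambda$.

In particular $\mu'\ge0$ for the design $\lambda$. If $\mu$ were equal to a constant $a$ at some time, all cosine coefficients of $(y-a)\lambda$ would vanish, and $\lambda$ would be concentrated at $a$. Step 1 now gives (1) for all $h>0$. Steps 2–4 give (3) and (4) for every $\eta$.

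At time zero, the curve $(\mu,m)$ of the approximating flow is part of the graph of $f$. By Step 2, the function (2) formed from this flow at a later time has first derivative $\preceq f'$ and second derivative $\preceq f''$. These relations concern the signs of $m'$ and $\beta'$, and they persist as $\varepsilon\to0$. For Lebesgue design, the approximating flow has $v\equiv1$ and $\mu=\iota_{\tau+\varepsilon}$. Step 3 gives $\Theta\le R(f'')$, and Fatou's lemma carries this to the limit.

Linearity and the reproduction of linear functions are immediate from (2). ∎

**PROOF OF THEOREM 2.** Write $\hat f_h(x)=\int W(x,y)\eta(dy)$. By Theorem 1,

$$\int W(x,y)\,\lambda(dy)=1,\qquad\int(y-x)W(x,y)\,\lambda(dy)=0.\tag{7}$$

For $t,y\in[0,1]$, $h\le1$ and $i\le2$, summing the series for $N_h$ gives

$$|\partial_t^iN_h(t,y)|\le Ch^{-1-i}e^{-|y-t|/h}.\tag{8}$$

By Condition 1, intervals of length $h$ in $[0,1]$ have $\lambda$-measure of exact order $h$. So $v$ is bounded above and away from zero, and $|\mu(t)-t|\le Ch$.

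To prove uniform statements, it is enough by symmetry and compactness to consider sequences $x\to x_0\le1/2$ along which $x/h\to c\in[0,\infty]$. In each case below, the rescaled design measure has bounded mass on unit intervals. Together with (8), this justifies passing to the limit in the integrals.

Suppose that $c=\infty$. Eventually $x=\mu(t)$, where $t/h\to\infty$ and $(1-t)/h\to\infty$. The measures $h^{-1}\lambda(t+h\,\cdot)$ converge vaguely to $\omega(x_0)$ times Lebesgue measure, and $hN_h(t,t+hu)\to\phi(u)$. Hence $(x-t)/h\to0$ and

$$hW(x,x+hu)\to\phi(u)/\omega(x_0)$$

locally uniformly in $u$.

Suppose that $c<\infty$. The measures $h^{-1}\lambda(h\,\cdot)$ converge vaguely to $\omega(0)$ times Lebesgue measure on $[0,\infty)$. Also $hN_h(hs,hu)\to\phi(u-s)+\phi(u+s)$ locally uniformly, with two derivatives in $s$. Thus $v(hs)\to\omega(0)$ and $\mu(hs)/h\to\nu(s)$ in the same sense. Since $\nu$ is strictly increasing and $\nu''(0)=c_0>0$, formula (2) yields

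$$hW(x,hu)\to K_c(u)/\omega(0)$$

locally uniformly. The two expressions for $K_c$ agree at $c=c_0$, so that case is covered.

We have also shown that $h\mu''(0)\to c_0$. With (8) and the corresponding fact at 1, this gives

$$|W(x,y)|\le Ch^{-1}e^{-|y-x|/h}\tag{9}$$

for all $x,y$ and large $n$. Consequently, uniformly in $x$ and with $c=\min(x,1-x)/h$,

$$\int(y-x)^2W\,d\lambda=h^2\{B(c)+o(1)\},\qquad\int W^2\,d\lambda=\frac{V(c)+o(1)}{h\,\omega(x)}.\tag{10}$$

In settings (a) and (c), $E\eta=f\lambda$. In setting (b), $E\eta=\{f+O(b^2)\}\lambda$. The bias formula follows from (7), (9), (10) and Taylor's theorem. The variance is $\sigma^2n^{-1}\int W^2d\lambda$ in setting (c), and $n^{-1}\{\int W^2\,dE\eta+O(1)\}$ in the other two. Now use (9), (10) and the uniform continuity of $f$. ∎

**PROOF OF THEOREM 3(a).** Put $r=\mathcal R_p(\hat f)$ and $\ell(x)=\|L(x,\cdot)\|_2$. We may assume that $r$ is smaller than any fixed positive constant. At the uniform density the variance of $\hat f$ is $\{\ell^2-(T1)^2\}/n$. Therefore

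$$\|\ell\|_p\le1+2\sqrt n\,r.\tag{11}$$

For a smooth $\varphi\ne0$, the function $1+\varepsilon(\varphi-\int\varphi)$ belongs to $\mathcal F$ when $\varepsilon=c/\|\varphi\|_{C^2}$. By linearity,

$$\|T\varphi-\varphi\|_p\le Cr\|\varphi\|_{C^2}.\tag{12}$$

The same device extends (i) and (ii) from smooth densities to all smooth functions, because $(T1)^{(k)}=0$ for positive $k\in Z\cup J$. For $k=0$ the extension follows by scaling.

Let $e_l(x)=\sqrt2\cos\pi lx$. By (12), $\|Te_l\|_2\ge1/2$ whenever $rl^2\le c$. Bessel's inequality gives $r>0$ and $\|\ell\|_2^2\ge cr^{-1/2}$. With (11) this yields $r\ge cn^{-2/5}$. This settles type I, and all types when $p=2$.

Now let $p>2$. For a suitable small $\delta$ we shall show that

$$\int_{E}\ell\ge c\,\delta^{1/2},\qquad E=[0,\delta]\cup[1-\delta,1].\tag{13}$$

Hölder's inequality then gives $\|\ell\|_p\ge c\delta^{1/p-1/2}$. As $\delta$ is small, (11) implies

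$$\sqrt n\,r\ge c\,\delta^{1/p-1/2}.\tag{14}$$

Write $q_j(y)=y^j/j!$. Given $j$ and a test function $\chi\in C_c^\infty(0,1)$, put

$$\Lambda\varphi=(-1)^j\int T\varphi\cdot\chi^{(j)} .$$

This is the distribution $(T\varphi)^{(j)}$ applied to $\chi$. By the Cauchy–Schwarz inequality,

$$|\Lambda\varphi|\le\|\varphi\|_2\int\ell\,|\chi^{(j)}|.\tag{15}$$

There are two routes to (13).

*The sign argument.* Let $j\in Z$. Take $\chi(x)=\delta^{-1}\chi_0(x/\delta)$, where $\chi_0\in C_c^\infty(0,1)$ is a fixed density. Then $\Lambda\varphi\ge0$ whenever $\varphi^{(j)}\ge0$. Suppose that

$$\Lambda q_j\ge3/4,\qquad\Lambda q_{j+1}\le C\delta.\tag{16}$$

Choose a smooth $\psi$ on $[0,\infty)$ that equals $q_j$ near 0 and vanishes on $[1,\infty)$. Then $\psi^{(j)}(y)\ge1-C_\psi y$ for all $y\ge0$ and some $C_\psi>0$. Let $\varphi(y)=(A\delta)^j\psi(y/(A\delta))$. The function $\varphi-q_j+C_\psi q_{j+1}/(A\delta)$ has a nonnegative $j$th derivative. So

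$$\Lambda\varphi\ge3/4-CC_\psi/A\ge1/2$$

for a large constant $A$. Since $\|\varphi\|_2\le C\delta^{j+1/2}$ and $|\chi^{(j)}|\le C\delta^{-j-1}$, (15) gives (13).

*The roughness argument.* Let $j\in J$. Take $0\le\chi\le1$ with $\chi=1$ on $[\delta,1-\delta]$ and $|\chi^{(j)}|\le C\delta^{-j}$. By (ii), $|\Lambda\varphi|\le\|\varphi^{(j)}\|_2$. Hence $\Lambda\varphi=\int w\varphi^{(j)}$ for some $w$ with $\|w\|_2\le1$. Suppose that

$$\Lambda q_j\ge1-C\delta.\tag{17}$$

Then $\|w-1\|_2^2\le2-2\int w\le2C\delta$. Choose a smooth $\psi$ on $[0,\infty)$ that vanishes on $[1,\infty)$ and has $\psi^{(j-1)}(0)=-1$. Let $\varphi(y)=(A\delta)^{j-1}\psi(y/(A\delta))$, where $A\delta\le1$. Then $\int\varphi^{(j)}=1$ and $\|\varphi^{(j)}\|_2=C_\psi(A\delta)^{-1/2}$. For a large constant $A$ we obtain

$$\Lambda\varphi\ge1-\|w-1\|_2\|\varphi^{(j)}\|_2\ge1/2,\qquad\|\varphi\|_2\le C\delta^{j-1/2}.\tag{18}$$

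As $\chi^{(j)}$ vanishes outside $E$, (15) again gives (13).

*Type II.* Here $0\in Z$ or $1\in J$. Suppose that $0\in Z$. Take $j=0$ and define $\delta$ by $r=\delta^{1+1/p}$. By (12) and Hölder's inequality,

$$\Big|\Lambda q_i-\int q_i\chi\Big|\le Cr\delta^{-1/p}=C\delta,\qquad i=0,1.$$

So (16) holds. Then (14) gives $\delta\ge cn^{-1/3}$, which is the required bound on $r$.

For any $j\in J$, define $\delta$ instead by $r=\delta^{j+1/p}$. In the roughness argument,

$$\Big|\Lambda q_j-\int\chi\Big|\le Cr\delta^{1-j-1/p}=C\delta .$$

So (17) holds, and (14) gives $r\ge cn^{-(j+1/p)/(2j+1)}$. The case $j=1$ completes type II. This computation uses the risk only at the densities $1$ and $(j+1)x^j$, which proves Remark 5.

*Type III.* There are $k\in Z\cup J$ and $j$ such that

$$\text{either }\ j\in Z,\ j\le k-2,\qquad\text{or }\ j\in J,\ j\le k-1 .$$

This is clear if $Z\cup J$ is infinite. Otherwise take $k=\max(Z\cup J)$, which is positive, and use the fact that the pair does not fit at $k$.

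By (i) or (ii) at order $k$, $T$ maps polynomials of degree less than $k$ to such polynomials, up to null sets. All norms on this space are equivalent. So (12) implies

$$\sup_x\big|(Tq_i)^{(j)}(x)-q_i^{(j)}(x)\big|\le Cr,\qquad i<k.$$

With $\delta=r$, this gives (16) in the first alternative and (17) in the second. Then (14) gives $r\ge cn^{-p/(3p-2)}$. ∎

**PROOF OF THEOREM 3(b).** The members of $\mathcal F$ and their first derivatives are uniformly bounded. In the first two constructions we define $T_h$ for all sufficiently small dyadic $h$. Any other bandwidth is rounded down to the nearest of these values.

*Type I.* For $k=2$ we can use (2), by Theorem 1, (7) and (9). For general $k\ge2$ we use splines and the familiar smoothing effect of repeated averaging [compare Lane and Riesenfeld (1983)].

Let $h=1/N$, where $N>k$ is a power of 2. Let $Y_i$ be the $\eta$-mass of the $i$th bin of width $h$, divided by $h$, for $1\le i\le N$. Extend the sequence to all integers by requiring the forward difference $\Delta^kY_i$ to vanish unless $1\le i\le N-k$. With $Q$ the centred cardinal B-spline of degree $k$, put

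$$T_h\eta(x)=\sum_iY_i\,Q(x/h-i+1/2),\qquad d_i^{(l)}=h^{-l}\Delta^lY_i\quad(1\le i\le N-l).$$

The derivative of order $k-1$ is the polygon through the values $d_i^{(k-1)}$ on $[kh/2,1-kh/2]$, continued by constants. The derivative of order $k$ takes the values $d_i^{(k)}$ on consecutive intervals of length $h$ and is zero elsewhere.

When $h$ is doubled, $d_i^{(l)}$ is replaced by

$$2^{-l-1}\sum_{a=0}^{l+1}\binom{l+1}{a}d^{(l)}_{2i-1+a}.\tag{19}$$

This operation consists of $l+1$ averagings of neighbours followed by passage to a subsequence. The output of each step is $\preceq$ its input. The weights in (19) with even $a$ sum to $1/2$, and so do those with odd $a$. By Jensen's inequality, $h\sum_i(d_i^{(k)})^2$ therefore does not increase when $h$ is doubled.

Now let $\eta$ have a smooth density $f$. At a fine mesh $\tilde h$ we have $d_i^{(l)}=f^{(l)}(i\tilde h)+O(\tilde h)$. Apply (19) repeatedly to the sequence $f^{(l)}(i\tilde h)$ until the mesh is $h$. The result is $\preceq f^{(l)}$. Since (19) is an average, the result tends to the sequence $d^{(l)}$ of mesh $h$ as $\tilde h\to0$. This proves the sign relations with bandwidth zero. The roughness inequality follows from the convergence of Riemann sums. So the family simplifies $(\{k-1,k\},\{k\})$.

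Each value $T_h\eta(x)$ is a combination, with bounded coefficients, of the original $Y_i$ within distance $Ch$ of $x$. Linear functions are reproduced because $k\ge2$. Hence the bias is $O(h^2)$ and the variance is $O(1/(nh))$, uniformly in $x$ and over $\mathcal F$. Take $h\asymp n^{-1/5}$.

*Type II.* For $h=2^{-i}$, $i\ge1$, partition $[0,1]$ at the multiples of $h$ and at the points $2^{-l}$ and $1-2^{-l}$ with $i<l\le\lceil5i/3\rceil$. These partitions are nested, and the end bins have width $\varepsilon\asymp h^{5/3}$. Let $T_h\eta$ be the frequency polygon that joins the histogram heights at the bin centres, continued by constants.

When two adjacent bins are merged, the new centre and the new height are the same convex combination of the old ones. So the new polygon interpolates the old one at its vertices. In general, if $\tilde g$ is a polygonal interpolant of a continuous, piecewise smooth $g$, continued by constants, then

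$$\tilde g\preceq g,\qquad\tilde g'\preceq g',\qquad R(\tilde g')\le R(g').$$

The first relation is immediate, and the other two hold because each slope of $\tilde g$ is an average of $g'$.

For smooth $f$, start instead from the polygon that interpolates $f$ at the centres of a fine partition, and perform the same mergers. Its initial heights differ from the bin averages by $o(1)$, so the resulting heights converge to those of $T_hf$. Hence the family simplifies $(\{0,1\},\{1\})$.

The bias is $O(h^2)$ between the extreme centres and $O(\varepsilon)$ beyond them. The variance at $x$ is at most

$$Cn^{-1}\big[h^{-1}+\{\varepsilon+x(1-x)\}^{-1}\big].$$

For $p>2$ it follows that

$$\mathcal R_p\le C\big\{h^2+(nh)^{-1/2}+\varepsilon^{1+1/p}+n^{-1/2}\varepsilon^{1/p-1/2}\big\}.$$

Take $h\asymp n^{-1/5}$, so that $\varepsilon\asymp n^{-1/3}$. The case $p=2$ follows from $\mathcal R_2\le\mathcal R_3$.

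*Type III.* We use the classical Legendre heat semigroup. With $P_l$ the Legendre polynomials and $\tau=h^2$, take

$$L(x,y)=\sum_{l\ge0}(2l+1)e^{-l(l+1)\tau}P_l(2x-1)P_l(2y-1).$$

Then $u=T_h\eta$ solves $\partial_\tau u=Du$, where $Du=\{x(1-x)u'\}'$. It is smooth on $[0,1]$ for $\tau>0$. If $\eta$ has a smooth density, its Legendre coefficients decay faster than any power, and $u$ is smooth up to $\tau=0$. The derivative $w=u^{(k)}$ satisfies

$$\partial_\tau w=x(1-x)w''+(k+1)(1-2x)w'-k(k+1)w .$$

At an interior local maximum of $|w|$ this gives $w\,\partial_\tau w\le0$. The same is true at an endpoint maximum, because $ww'\le0$ at $x=0$ and $ww'\ge0$ at $x=1$. So Lemma 1 applies for every $k\ge0$. Integration by parts also gives

$$\frac12\frac d{d\tau}R(w)=-\int_0^1x(1-x)(w')^2-\frac k2\{w(0)^2+w(1)^2\}-k^2R(w)\le0.$$

This family therefore simplifies every pair $(Z,J)$.

In particular $T_h$ is positive, and $T_h1=1$, so it is a contraction in the supremum norm. Since $\partial_\tau T_hf=T_hDf$ for $f\in C^2$, the bias is at most $\tau\|Df\|_\infty\le C\tau$.

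For $l\ge1$ we have $|P_l|\le1$ and Bernstein's inequality $\sin\vartheta\,P_l(\cos\vartheta)^2\le2/(\pi l)$ [Szegő (1975), Theorem 7.3.3]. For $\tau\le1$ they give

$$\int L(x,y)^2dy=\sum_{l\ge0}(2l+1)e^{-2l(l+1)\tau}P_l(2x-1)^2\le C\tau^{-1/2}\{\tau+x(1-x)\}^{-1/2}.$$

Consequently

$$\mathcal R_p\le C\tau+Cn^{-1/2}\tau^{-1/4}\big\|\{\tau+x(1-x)\}^{-1/4}\big\|_p .$$

The last norm is $O(1)$ for $p<4$, $O(\log^{1/4}(1/\tau))$ for $p=4$, and $O(\tau^{1/p-1/4})$ for $p>4$. In these three cases take $\tau=n^{-2/5}$, $\tau=n^{-2/5}(\log n)^{1/5}$ and $\tau=n^{-p/(3p-2)}$, respectively. ∎

**PROOF OF PROPOSITION 2.** Write $\int\hat g_a=n^{-1}\sum G(X_i)$ and $\Lambda\varphi=\int G\varphi$. As in the proof of Theorem 3(a), the first assumption gives $\Lambda1=0$ and $|\Lambda\varphi|\le\|\varphi''\|_2$ for all smooth $\varphi$. The second gives (17) with $j=2$ and $\delta=a^2$. These are the only properties of $\Lambda$ used to obtain (18). So $\|G\|_2^2\ge c\delta^{-3}$. At the uniform density,

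$$\int\operatorname{Var}\hat g_a\ \ge\ \operatorname{Var}\int\hat g_a=\frac{\|G\|_2^2}{n}\ \ge\ \frac{c}{na^6}.\qquad∎$$
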